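# Optimal Head and Parameter Counts for Polynomial Filters in Interleaved Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaved Head Attention (IHA) mixes queries, keys and values across heads before attention is applied. Duvvuri et al. (2026) showed that one linear IHA layer computes the filter bank $[X,AX,\dots,A^{k-1}X]$ of an $N$-node graph with $\lceil\sqrt k\rceil$ heads and $\Theta(\sqrt k\,N^2)$ parameters. We remove the factor $\sqrt k$ in the same model. With $d$ features per node, the optimal parameter count for every real matrix $A$ is $\Theta(N(\rho+kd))$, where $\rho=\min_\beta\operatorname{rank}(A-\beta I)$. This is $O(N^2)$ whenever $kd\le N$. Few heads suffice for most of the saving: $(1+o(1))\sqrt k$ heads give an exact representation with $k^{o(1)}N^2$ parameters, and $2\lceil\sqrt k\rceil$ heads reach any accuracy with $O(N^2)$ parameters, with or without softmax. For approximation by linear attention on generic large graphs, we find the sharp trade-off. With $H$ heads, IHA needs about $2N^2H/(H-\sqrt k)$ parameters, and multi-head attention with an output projection needs about $2N^2H/(H-k)$.

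## 1 Introduction

A head of multi-head attention (MHA) pairs one query projection with one key projection (Vaswani et al., 2017). IHA lets each query projection meet each key projection, so $H$ heads can produce $H^2$ attention operators. Duvvuri et al. (2026) measure the benefit on polynomial graph filters, where $A^iX$ collects the evidence that lies $i$ reasoning steps away. They write $A^{hs+j}=A^{hs}A^j$ with $s=\lceil\sqrt k\rceil$, and store the first factor in a query and the second in a key. This lowers the parameter count from $\Theta(kN^2)$ to $\Theta(\sqrt k\,N^2)$.

That construction stores $2s$ full matrices, although the task is specified by one. We show that the redundancy is unavoidable with exactly $s$ heads and largely disappears with slightly more. The starting point is polynomial interpolation, which makes all $k$ powers linear combinations of the same $O(k)$ matrices of rank $O(N/k)$. Each of these fits in a narrow head. To save heads as well, we place the matrices on a grid of query–key pairs and let many cells of the grid share coordinates.

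> **Main Contributions.** Assume $kd\le N$.
>
> 1. **Optimal parameters.** For every $A$, an exact representation with $O(N^2)$ parameters exists. We determine the optimum for each $A$ up to an absolute constant. For undirected graphs with $kd=o(\rho)$, it is $(2+o(1))N\rho$ (Theorem 1).
> 2. **Sharp trade-off.** For generic $A$ and large $N$, the query–key width needed for approximation is asymptotically $N/(H-\sqrt k)$ in IHA and $N/(H-k)$ in MHA with an output projection (Theorem 2).
> 3. **Exactness with almost no extra heads.** For every $A$, $(1+o(1))\sqrt k$ heads and $k^{o(1)}N^2$ parameters give an exact representation (Theorem 3).

## 2 Related Work

The closest result, and to our knowledge the best previous bound, is the polynomial filter theorem of Duvvuri et al. (2026). Its factorization is of the baby-step giant-step kind (Paterson and Stockmeyer, 1973). Head counts have also been studied for convolutions (Cordonnier et al., 2020), state space models (Ghodsi, 2025) and Boolean functions (Hsu, 2026; Rajaraman et al., 2026). Those results concern heads that do not mix.

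Our tools come from algebraic complexity and combinatorics. Multiplication by evaluation and interpolation goes back to Toom (1963), and Byrne et al. (2019) study the related tensor rank of spaces spanned by powers of a companion matrix. The limit in Theorem 2 is Strassen's (1987) degeneration of matrix multiplication. Our MHA lower bound follows the idea of Kruskal's (1977) rank bound, and our IHA lower bound uses the classical dimension count for matrix spaces without low-rank elements (see Cubitt et al., 2008). Theorem 3 uses the induced matchings of Alon, Moitra and Sudakov (2013). It also uses the four-cycle case of a construction of Vrana and Christandl (2016), made exact by Behrend's (1946) method. Our contribution is to derive filter representations from these tools within the restricted mixing that IHA allows, and to prove matching bounds.

## 3 Background

**Notation.** Throughout, $A\in\mathbb R^{N\times N}$, $X\in\mathbb R^{N\times d}$, $2\le k\le N$ and $1\le d\le N$. The input is $\widehat X=[X,I]$ and the target is
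$$F_A(X)=[X,AX,\dots,A^{k-1}X].$$
Heads, pseudo-heads and output blocks are numbered from $0$. We set $\rho=\min_{\beta\in\mathbb R}\operatorname{rank}(A-\beta I)$. The matrix $A$ is *cyclic* if $v,Av,\dots,A^{N-1}v$ is a basis for some $v$, or equivalently if all its complex eigenspaces are one-dimensional. Cyclic matrices form a dense open set, include the adjacency matrix of a path, and have $\rho\ge N-1$. All implied constants are absolute.

### 3.1 Linear IHA and Polynomial Filters

We use the softmax-free, unmasked model of the polynomial filter theorem of Duvvuri et al.

> **Definition 1 (Linear IHA).** A layer of *shape* $(H,P,r,w)$ has projections $W_Q^{(a)},W_K^{(a)}\in\mathbb R^{(N+d)\times r}$ and $W_V^{(a)}\in\mathbb R^{(N+d)\times w}$ for $a<H$, mixing tensors $\alpha^Q,\alpha^K,\alpha^V\in\mathbb R^{H\times H\times P}$, and a collapse map $R\in\mathbb R^{H\times HP}$. Put $\widetilde Q_{g,p}=\sum_a\alpha^Q_{a,g,p}\widehat XW_Q^{(a)}$, and define $\widetilde K_{g,p}$ and $\widetilde V_{g,p}$ likewise. The output is $[O_0,\dots,O_{H-1}]$, where
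> $$O_h=\sum_{g,p}R_{h,(g,p)}\,\widetilde Q_{g,p}\sum_q\widetilde K_{g,q}^\top\widetilde V_{g,q}.$$
> The *size* of the layer counts all parameters, including zeros. It equals $(N+d)H(2r+w)+4H^2P$.

A shape *represents* $F_A$ if some layer of that shape has $F_A(X)$ as its first $kd$ output columns for all $X$. It *approximates* $F_A$ if, for every $\varepsilon>0$, some layer of that shape does so with error at most $\varepsilon$ on $\|X\|_F\le1$. The shape is not allowed to depend on $\varepsilon$.

In these terms, Duvvuri et al. prove that $(s,s,N,sd)$ represents $F_A$ for $s=\lceil\sqrt k\rceil$. They compare with *plain MHA*, the case $P=1$ with identity mixing and collapse. *Projected MHA* follows plain MHA by an arbitrary output matrix $W_O$.

## 4 Polynomial Filters with Narrow Heads

### 4.1 The Optimal Parameter Count

> **Theorem 1 (Optimal Size).**
>
> (a) For every $A$, the shape $(5k,\,1,\,\max\{d,2\lceil\rho/k\rceil\},\,d)$ represents $F_A$.
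>
> (b) If $A$ is cyclic or diagonalizable over $\mathbb R$, then $(H,\,1,\,\lceil N/(H-k+1)\rceil,\,d)$ represents $F_A$ for every $H\ge k$.
>
> (c) For every $A$, any shape that approximates $F_A$ has size at least $(N+d)(2\rho+kd)$.
>
> The least size that represents $F_A$ is therefore $\Theta(N(\rho+kd))$. For $A$ as in (b) and $kd=o(\rho)$, it is $(2+o(1))N\rho$.

**Proof sketch.** *Why narrow heads suffice.* For cyclic $A$, cut the basis $v,Av,\dots$ into $\lceil N/n\rceil$ chains of length at most $n$. On each chain, applying $A^i$ multiplies a polynomial of degree below $n$ by $x^i$. The product is determined by its values at $n+k-1$ points. The same points serve all chains, so each point needs one head with one coordinate per chain. Appendices A.1–A.3 give the proof.

### 4.2 Trading Heads for Width

> **Theorem 2 (Head–Width Trade-off).** Let $s=\lceil\sqrt k\rceil$ and $s'=\lceil\sqrt{k-1}\rceil$.
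>
> (a) For every $A$ and $H>s$, a shape $(H,H,r,Hd)$ with $r\le N/(H-s)+2s$ approximates $F_A$.
>
> (b) If $A$ is cyclic and $(H,P,r,w)$ approximates $F_A$, even with an arbitrary output projection appended, then
> $$r\cdot\max\{0,H-s'+1\}\ \ge\ N-k+1-H^2.$$
>
> (c) If $A$ is cyclic and projected MHA with $H$ heads of query–key width $r$ approximates $F_A$, then
> $$r\cdot\max\{0,H-k+2\}\ \ge\ N-k+1-H.$$
> For plain MHA, also $r\ge N-1$.

**Proof sketch.** *Why the width suffices.* Place the interpolation points on the $2s-1$ central diagonals of the $H\times H$ grid of query–key pairs. All cells on a diagonal share coordinates, and a rescaling sends their interference to zero. Choosing the points to be roots of unity lets the mixing tensors produce the required coefficients.

*Why it is necessary.* Up to terms that we control, each power of $A$ corresponds to an $H\times H$ coefficient matrix. Some nontrivial combination of these has rank at most about $H-\sqrt k$, while the matching polynomial in $A$ has rank almost $N$. Appendices A.3 and A.4 give the proof.

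**Consequences.** Let $A$ be cyclic and $H^2d=o(N)$. The layers in Theorem 1 use identity mixing, so they are also projected MHA layers. The least sizes for approximation with $H$ heads are thus
$$\text{IHA: }\ (2+o(1))\frac{H}{H-\sqrt k}\,N^2,\qquad\text{projected MHA: }\ (2+o(1))\frac{H}{H-k}\,N^2,$$
whenever the respective denominator tends to $+\infty$. In particular, $2s$ IHA heads need at most $(4+o(1))N^2$ parameters. With exactly $s$ heads, part (b) forces $\Omega(\sqrt k\,N^2)$, so the earlier construction has the optimal order for its own head count.

For cyclic $A$ and $N\ge2k$, parts (b) and (c) show that IHA needs $s'$ heads and MHA needs $k-1$. If also $kd\le N$, the parameter gap between IHA and plain MHA is a factor $\Theta(k)$, improving on the earlier factor $\sqrt k$. An output projection closes the parameter gap but leaves the quadratic gap in heads.

### 4.3 Exact Representation with Few Heads

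> **Theorem 3 (Exact Filters with Few Heads).** There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and every $A$, some shape with at most $(1+2/\log k)\sqrt k$ heads and size at most
> $$k^{O(1/\log\log k)}N^2+O(Nkd)$$
> represents $F_A$.

**Proof sketch.** We leave a vanishing fraction of the grid unused and split the rest into induced matchings. Cells in one matching share coordinates, and all their interference lands on unused cells. Eigenvalues of high multiplicity are handled by $o(\sqrt k)$ further heads. Appendix A.5 gives the proof.

### 4.4 Restoring the Softmax

> **Corollary 4.** If the linear shape $(H,P,r,w)$ approximates $F_A$, then so does unmasked softmax IHA of shape $(H,2P,r,w)$.

**Proof.** We combine a small-logit expansion with the sign flips that Duvvuri et al. use for their superset theorem. In each head, add the negative of every pseudo-key, paired with the negative of its pseudo-value. Ignore the added pseudo-queries, scale the logits to $\eta$ times the inner products, and multiply $R$ by $PN/\eta$. A query row $q$ then contributes
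$$\frac{PN}{\eta}\cdot\frac{\sum_j\sinh(\eta\langle q,\kappa_j\rangle)\,v_j}{\sum_j\cosh(\eta\langle q,\kappa_j\rangle)},$$
where $(\kappa_j,v_j)$ are the $PN$ original key–value rows. As $\eta\to0$, this tends to $\sum_j\langle q,\kappa_j\rangle v_j$ uniformly on bounded inputs. ∎

## 5 Conclusion

As long as $kd\le N$, the order of a polynomial filter bank affects its worst-case parameter cost in IHA by only a constant factor. Cross-head mixing lowers the number of heads at which this cost permits arbitrary accuracy, from $\Theta(k)$ to $\Theta(\sqrt k)$.

**Limitations.** We leave open whether $O(\sqrt k)$ heads and $O(N^2)$ parameters suffice for exact representation. Our weights can be very large, and those in Theorem 2(a) and Corollary 4 diverge as the error tends to zero. The lower bounds apply to linear attention only. We make no claim about training.

---

# Appendix

## A Proofs of the Representation Theorems

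Since $\widehat X=[X,I]$, a query, key or value can be any constant matrix with $N$ rows, or any matrix of the form $XW$. Widths and head counts can always be increased by padding with zeros.

### A.1 Expanding the Powers of a Matrix

A *chain of length $n$* is a sequence $v,Av,\dots,A^{n-1}v$. Call $\Pi\in\mathbb R^{N\times N}$ *$(m,n)$-generated* if its columns lie in the span of $m$ real chains of length $n$. For cyclic $A$, the identity is $(\lceil N/n\rceil,n)$-generated: start the chains at $v,A^nv,A^{2n}v,\dots$.

**Lemma 5 (Interpolation).** Let $\Pi$ be $(m,n)$-generated, and let $Z\subset\mathbb C$ be finite and closed under conjugation. There are $U_z\in\mathbb C^{N\times m}$ and $Y_z\in\mathbb C^{m\times N}$, with $U_{\bar z}=\overline{U_z}$ and $Y_{\bar z}=\overline{Y_z}$, such that
$$p(A)\Pi=\sum_{z\in Z}p(z)\,U_zY_z\qquad\text{whenever }\deg p\le|Z|-n.$$

*Proof.* Write $\Pi=\sum_{e<n}A^e\Omega C_e$ with real $\Omega\in\mathbb R^{N\times m}$ and $C_e\in\mathbb R^{m\times N}$. Let $\ell_z$ be the Lagrange basis of $Z$, and put
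$$U_z=\ell_z(A)\Omega,\qquad Y_z=\sum_{e<n}z^eC_e.$$
These respect conjugation. For $e<n$, the polynomial $x^ep(x)$ has degree below $|Z|$, so $A^ep(A)=\sum_zz^ep(z)\ell_z(A)$. Multiply by $\Omega C_e$ and sum over $e$. ∎

**Lemma 6 (Splitting).** For every $A$ and integer $m\ge1$, there is a $(2m,\lceil N/m\rceil)$-generated matrix $\Pi$ with the following property. For some $L\le3N/m$, there are $U_\ell\in\mathbb R^{N\times m}$, $Y_\ell\in\mathbb R^{m\times N}$ and linear functionals $\xi_\ell$ on $\mathbb R[x]$ such that
$$p(A)q(A)(I-\Pi)=\sum_{\ell=1}^L\xi_\ell(p)\,\xi_\ell(q)\,U_\ell Y_\ell\qquad\text{for all }p,q\in\mathbb R[x].$$

*Proof.* The rational canonical form splits $\mathbb R^N$ into cyclic invariant subspaces with minimal polynomials $f_1,f_2,\dots$, where $f_{j+1}\mid f_j$. Let $\nu_j=\deg f_j$ be their dimensions. Group them in order into batches of $m$, the last possibly smaller. Let $\Pi_0,\Pi_1,\dots$ be the projections onto the batches, and put $\Pi=\Pi_0$.

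With $n=\lceil N/m\rceil$, batch $0$ is spanned by at most $\sum_{j\le m}\lceil\nu_j/n\rceil\le m+N/n\le2m$ chains of length $n$.

For $u\ge1$, let $f=f_{um+1}$ and $n_u=\deg f$. Then $f(A)\Pi_u=0$, and $\Pi_u$ is $(m,n_u)$-generated. Apply Lemma 5, with $3n_u-2$ real points, to the polynomial $(p\bmod f)(q\bmod f)$. This expands $p(A)q(A)\Pi_u$ in the required form, with functionals $p\mapsto(p\bmod f)(z)$.

Finally, $mn_u$ is at most the dimension of batch $u-1$. Hence $\sum_{u\ge1}n_u\le N/m$, which bounds $L$. ∎

### A.2 Constructions for Theorem 1

An *$(H,r)$-expansion* of $A$ is a family of real identities
$$A^i=\sum_{g<H}c_{ig}\,Q_gK_g^\top\quad(0\le i<k),\qquad Q_g,K_g\in\mathbb R^{N\times r}.$$
If $H\ge k$, it gives a representing layer of shape $(H,1,r,d)$. Use identity mixing, queries $Q_g$, keys $K_g$, values $X$, and $R_{i,(g,0)}=c_{ig}$ for $i<k$. None of the next three expansions needs $k\le N$.

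**Cyclic matrices.** Let $n=H-k+1$ and $m=\lceil N/n\rceil$. Lemma 5, with $\Pi=I$ and $H$ real points, gives an $(H,m)$-expansion.

**Diagonalizable matrices.** Keep $n$ and $m$, and fix a real eigenbasis. While some eigenvalue $\lambda$ has at least $m$ remaining basis vectors, remove $m$ of them. Their coordinate projection $\Pi$ has rank $m$ and satisfies $A^i\Pi=\lambda^i\Pi$, so it costs one term.

Suppose this stops after $u\le n$ removals. At most $(n-u)m$ vectors remain, and fewer than $m$ for each eigenvalue. If any remain, sort them by eigenvalue and deal them in turn into $m$ piles. Each pile has at most $n-u$ vectors, with distinct eigenvalues. By the Vandermonde determinant, the chain starting at their sum spans them. The remaining projection is thus $(m,n-u)$-generated and costs $n-u+k-1$ terms by Lemma 5. The total is at most $H$, which completes part (b).

**Arbitrary matrices.** Apply Lemma 6 with $m=\lceil N/k\rceil$, so that $\lceil N/m\rceil\le k$. Lemma 5 expands the matrices $A^i\Pi$ with $2k-1$ real points. Taking $p=x^i$ and $q=1$ expands $A^i(I-\Pi)$ with at most $3k$ terms. We obtain a $(5k-1,\,2\lceil N/k\rceil)$-expansion.

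**Replacing $N$ by $\rho$.** Write $A-\beta I=EE'$, where $E\in\mathbb R^{N\times\rho}$ has rank $\rho$, and put $A'=\beta I_\rho+E'E$. Then $AE=EA'$, so
$$A^i=\beta^iI+\sum_{j<i}\beta^{\,i-1-j}E(A')^jE'.$$
An expansion of $A'$ therefore expands all the $A^i-\beta^iI$ with the same number of terms and the same width. If $\rho=0$, no terms are needed.

One more head outputs $X$ and supplies the terms $\beta^iX$. Its query is $X$, and its key and value both consist of the first $d$ columns of $I_N$. This proves part (a). Since $k\le N$, the size is $O(N(\rho+kd))$.

**The leading constant.** The matrix $A'$ represents the restriction of $A$ to an invariant subspace, so it inherits the hypothesis of (b). For every $n\ge1$, the shape $(n+k,\,1,\,\max\{d,\lceil\rho/n\rceil\},\,d)$ then represents $F_A$. If $kd=o(\rho)$, choose $n=\lceil\sqrt{\rho k/d}\,\rceil$. Then $k=o(n)$ and $nd=o(\rho)$, so the size is $(2+o(1))N\rho$. Part (c), proved next, matches this. ∎

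### A.3 Lower Bounds

We allow all weights, including queries and keys that depend on $X$. Every output column, even after an output projection, has the form
$$\sum_{a,b}(\widehat XW_Q^{(a)})(\widehat XW_K^{(b)})^\top\widehat Xu_{ab}$$
for fixed vectors $u_{ab}$. In projected MHA, $u_{ab}=0$ for $a\ne b$. In plain MHA, at most one $u_{aa}$ is nonzero as well.

Restrict to $X=xe_1^\top$ with $x\in\mathbb R^N$. The first column of output block $i$ becomes
$$\sum_{a,b}(Q_a+x\theta_a^\top)(K_b+x\kappa_b^\top)^\top\big(v^i_{ab}+(\Gamma_i)_{ab}\,x\big),$$
where $Q_a,K_b,\theta_a,\kappa_b$ do not depend on $i$. Its linear part in $x$ has the matrix
$$L_i=\beta_iI+\sum_{a,b}(\Gamma_i)_{ab}Q_aK_b^\top+\sum_{a,b}Q_a\kappa_b(v^i_{ab})^\top,\qquad\beta_i=\sum_{a,b}\theta_a^\top K_b^\top v^i_{ab}.\tag{1}$$
The outputs are polynomials of degree at most three. Along a sequence of layers whose error tends to zero, their coefficients converge, so $L_i\to A^i$.

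**Proof of Theorem 1(c).** By (1), $\operatorname{rank}(L_1-\beta_1I)\le Hr$. If $Hr<N$, then $\beta_1$ is an eigenvalue of $L_1$ and stays bounded. Passing to a convergent subsequence gives $\rho\le Hr$. This inequality is trivial if $Hr\ge N$. The output has $Hw\ge kd$ columns, and the size bound follows. ∎

For plain MHA only one $Q_a$ occurs in $L_1$, so the same argument gives $r\ge\rho$. This proves the last claim of Theorem 2(c).

**Proof of Theorem 2(b).** Let $\sigma=\max\{0,H-s'+1\}$. The complex $H\times H$ matrices of rank at most $\sigma$ form an irreducible cone of codimension $(H-\sigma)^2$ (Harris, 1992, Proposition 12.2). Here $(H-\sigma)^2\le(s'-1)^2<k-1$.

The space $\{c\in\mathbb C^k:\sum_ic_i\beta_i=0\}$ has dimension at least $k-1$. On it, either the map $c\mapsto\sum_ic_i\Gamma_i$ has a nonzero kernel, or its image meets the cone outside the origin by the dimension theorem for intersections. In both cases the space contains a unit vector $c$ for which $\Gamma=\sum_ic_i\Gamma_i$ has rank at most $\sigma$.

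The matrix
$$\sum_{a,b}\Gamma_{ab}Q_aK_b^\top=[Q_0,\dots,Q_{H-1}]\,(\Gamma\otimes I_r)\,[K_0,\dots,K_{H-1}]^\top$$
has rank at most $\sigma r$. For every $i$, the last term of (1) has its columns in the span of the $H^2$ vectors $Q_a\kappa_b$. Hence
$$\operatorname{rank}\sum_ic_iL_i\le\sigma r+H^2.$$
Pass to a subsequence along which $c$ converges. We obtain a nonzero polynomial $p$ of degree below $k$ with $\operatorname{rank}p(A)\le\sigma r+H^2$. Since $A$ is cyclic, each linear factor of $p(A)$ has nullity at most one. Thus $\operatorname{rank}p(A)\ge N-k+1$. ∎

**Proof of Theorem 2(c).** Now each $\Gamma_i$ is diagonal, and only the $H$ vectors $Q_a\kappa_a$ occur. Require $\sum_ic_i\beta_i$ and $\min\{H,k-2\}$ diagonal entries of $\Gamma$ to vanish. These are at most $k-1$ linear equations, so they have a unit solution $c$. The preceding argument applies with $\sigma=\max\{0,H-k+2\}$ and with $H$ in place of $H^2$. ∎

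### A.4 Construction for Theorem 2

A *scheme of type $(H,P,r)$* consists of real matrices $Q_a,K_a\in\mathbb R^{N\times r}$ for $H$ indices $a$, and $G_h,B_j\in\mathbb R^{H\times H}$ for $0\le h,j<P$. Its *operators* are
$$M_{hP+j}=\sum_{a,b}(G_hB_j)_{ab}\,Q_aK_b^\top.$$

**Lemma 7 (From Schemes to Layers).** If $P\le H$, some layer of shape $(H,P,r,Pd)$ has output beginning with $[M_0X,\dots,M_{P^2-1}X]$.

*Proof.* Use the queries $Q_a$ and keys $K_b$. For $j<P$, let value $j$ hold $X$ in the $j$-th of its $P$ blocks and zero elsewhere. Set
$$\alpha^Q_{a,g,p}=(G_p)_{ag},\quad\alpha^K_{b,g,q}=(B_q)_{gb},\quad\alpha^V_{j,g,q}=\mathbf 1[j=q],\quad R_{h,(g,p)}=\mathbf 1[p=h].$$
For $h<P$, block $j$ of $O_h$ is $\sum_{g,a,b}(G_h)_{ag}(B_j)_{gb}Q_aK_b^\top X=M_{hP+j}X$. ∎

The coefficients of a scheme must factor as $G_hB_j$. We arrange this by indexing roots of unity as in Cooley and Tukey (1965). Let
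$$\mathcal I_H=\Big\{-\tfrac{H-1}2,\,-\tfrac{H-3}2,\,\dots,\,\tfrac{H-1}2\Big\},\qquad z_{ab}=\exp\!\Big(\frac{2\pi\mathrm i\,(a+Hb)}{H^2}\Big)\quad(a,b\in\mathcal I_H).$$
These $H^2$ points are distinct and satisfy $z_{-a,-b}=\overline{z_{ab}}$. Moreover $z_{ab}^H=(-1)^{H-1}e^{2\pi\mathrm ia/H}$ depends only on $a$. Call this value $y_a$.

**Lemma 8 (Real Schemes from Complex Points).** Let $S=(S_{ab})_{a,b\in\mathcal I_H}$ be a complex block matrix of rank at most $r$, with $N\times N$ blocks satisfying $S_{-a,-b}=\overline{S_{ab}}$. Let $\omega_{ab}=\omega_{-a,-b}$ be real numbers. Then some scheme of type $(H,H,r)$ has operators
$$M_i=\sum_{a,b}\omega_{ab}\,z_{ab}^{\,i}\,S_{ab}\qquad(0\le i<H^2).$$

*Proof.* Put $G_h=\operatorname{diag}(y_a^h)$ and $B_j=(\omega_{ab}z_{ab}^j)_{a,b}$. Then $(G_hB_j)_{ab}=\omega_{ab}z_{ab}^{hH+j}$. It remains to make all the matrices real.

Let $J$ be the permutation matrix of $a\mapsto-a$, and let $T=\frac12\big((1+\mathrm i)I+(1-\mathrm i)J\big)$. Then $T$ is symmetric and $T^{-1}=\overline T=JT=TJ$. Consequently, $TCT^{-1}$ and $T^{-1}CT$ are real whenever $\overline C=JCJ$.

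This condition holds for each $G_h$ and $B_j$. It also holds for the $H\times H$ matrix $S^{uv}$ formed by the $(u,v)$ entries of the blocks. So the matrices
$$G_h'=TG_hT^{-1},\qquad B_j'=TB_jT^{-1},\qquad S'=(T^{-1}\otimes I_N)\,S\,(T\otimes I_N)$$
are real. The $(u,v)$ entry of $\sum_{a,b}(G_hB_j)_{ab}S_{ab}$ is $\operatorname{tr}\big((G_hB_j)^\top S^{uv}\big)$, which these substitutions preserve. Finally, $S'$ is real of rank at most $r$, so its blocks factor as $S'_{ab}=Q_aK_b^\top$ with $Q_a,K_b\in\mathbb R^{N\times r}$. ∎

**Proof of Theorem 2(a).** The matrices $A$ for which a fixed shape approximates $F_A$ form a closed set. The shape below does not depend on $A$, so we may assume that $A$ is cyclic.

Let $\mathcal E=\{(a,b)\in\mathcal I_H^2:|b-a|<s\}$. Then $|\mathcal E|=(2s-1)H-s(s-1)$, and $k\le s^2$ gives
$$n:=|\mathcal E|-k+1>(2s-1)(H-s).$$
Put $m=\lceil N/n\rceil$. Lemma 5 gives factors $U_{ab},Y_{ab}$ of inner dimension $m$ with
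$$A^i=\sum_{(a,b)\in\mathcal E}z_{ab}^{\,i}\,U_{ab}Y_{ab}\qquad(i<k).$$
Set both factors to zero for index pairs outside $\mathcal E$. For $\eta>0$, define Strassen's rescaling
$$S_{ab}=\sum_{t=-(s-1)}^{s-1}\big(\eta^{(a+t)^2}U_{a,a+t}\big)\big(\eta^{b^2-2bt}\,Y_{b-t,b}\big),\qquad\omega_{ab}=\eta^{-2ab}.$$
For fixed $t$, the first factor depends only on $a$ and the second only on $b$. Therefore
$$\operatorname{rank}S\le r:=(2s-1)m\le\frac N{H-s}+2s.$$
Negating $a,b,t$ preserves the exponents and conjugates the factors, so Lemma 8 applies. Moreover,
$$\omega_{ab}S_{ab}=\sum_t\eta^{(a+t-b)^2}U_{a,a+t}Y_{b-t,b}\ \longrightarrow\ U_{ab}Y_{ab}\qquad(\eta\to0).$$
Thus $M_i\to A^i$ for all $i<k$, and Lemma 7 finishes the proof. ∎

### A.5 Construction for Theorem 3

For $\mathcal E\subseteq\mathcal I_H^2$, a subset $\mathcal M\subseteq\mathcal E$ is an *induced matching* if $(a,b')\notin\mathcal E$ for all distinct $(a,b),(a',b')\in\mathcal M$. Such pairs necessarily have $a\ne a'$ and $b\ne b'$. The next lemma is the construction of Alon, Moitra and Sudakov (2013). We include a proof of the form that we need.

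**Lemma 9 (Induced Matchings).** For large $H$, there is a set $\mathcal E=-\mathcal E\subseteq\mathcal I_H^2$ of size $(1-o(1/\log H))H^2$ that splits into at most $H^{1+O(1/\log\log H)}$ induced matchings.

*Proof.* Let $c=\lceil(\log H)^{1/5}\rceil$ and $D=\lfloor\log H/\log c\rfloor$. Choose $\phi:\mathcal I_H\to\{0,\dots,c-1\}^D$ with fibres of size at most $\lceil H/c^D\rceil\le\min\{c,2H/c^D\}$. Let $\mu$ be the mean squared distance between two independent uniform points of this cube. Put
$$\mathcal E_0=\big\{(a,b):\big|\|\phi(a)-\phi(b)\|^2-\mu\big|\le D\big\},\qquad\mathcal E=\mathcal E_0\cap(-\mathcal E_0).$$
By Hoeffding's inequality, at most a fraction $2e^{-2D/c^4}$ of the pairs of cube points violate the condition. So $\mathcal E$ misses at most $16e^{-2D/c^4}H^2=o(H^2/\log H)$ pairs.

Divide $\mathcal E$ into at most $(2c)^D\le2^DH$ classes according to $\phi(a)+\phi(b)$. Say that distinct members $(a,b),(a',b')$ of a class *conflict* if $(a,b')$ or $(a',b)$ lies in $\mathcal E$. Write $x,y,x',y'$ for the images of $a,b,a',b'$. Since $x+y=x'+y'$, we have $x-y'=x'-y$. For a conflicting pair, the parallelogram law gives
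$$\|x-x'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-y'\|^2\le2D.$$
Integer vectors satisfy $\|v\|_1\le\|v\|^2$. The number with $\|v\|^2\le2D$ is therefore at most $4^D\sum_{v\in\mathbb Z^D}2^{-\|v\|_1}=12^D$.

Within a class, $x'$ determines $y'$, so each member conflicts with fewer than $c^212^D$ others. Greedy colouring splits the class into at most $c^212^D$ induced matchings. The total is at most $c^224^DH$, and $D=O(\log H/\log\log H)$. ∎

**Lemma 10 (Labels on a Four-Cycle).** For every $L\ge1$, there are maps $a,g,b,t$ on $\{1,\dots,L\}$, each taking at most $H'=\sqrt L\,e^{O(\sqrt{\log2L})}$ values, such that
$$a(\ell_1)=a(\ell_2),\quad g(\ell_2)=g(\ell_3),\quad b(\ell_3)=b(\ell_4),\quad t(\ell_4)=t(\ell_1)\tag{2}$$
holds only when $\ell_1=\ell_2=\ell_3=\ell_4$.

*Proof.* Take the least $D\ge5$ with $2D^2-9D\ge\log_2L$, and let $c=2^D$. For $x,y\in\{0,\dots,c-1\}^D$, the triple $(\|x\|^2,\|y\|^2,\langle x,y\rangle)$ takes at most $(Dc^2)^3$ values. Some value is shared by at least $c^{2D}/(Dc^2)^3\ge2^{2D^2-9D}\ge L$ pairs. Identify $\{1,\dots,L\}$ with $L$ such pairs, and set
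$$a=x,\qquad b=y,\qquad g=x+y,\qquad t=x-y.$$
Each map takes at most $(2c)^D=2^{D^2+D}$ values. The choice of $D$ gives $2D^2<\log_2L+13D$, which yields the bound on $H'$.

Suppose (2) holds, and let $a,g,b,t$ now denote the four common values. Then
$$\begin{aligned}\|g-a-b\|^2+\|t-a+b\|^2={}&\|g\|^2+\|t\|^2+2\|a\|^2+2\|b\|^2\\&-2\langle a,g\rangle-2\langle g,b\rangle+2\langle b,t\rangle-2\langle t,a\rangle.\end{aligned}$$
Each term on the right involves the labels of a single $\ell_i$, so the shared triple determines it. The right side thus has the same value as when all four indices coincide, namely zero. Hence $g=a+b$ and $t=a-b$. Any two labels determine a pair $(x,y)$, so every $\ell_i$ is the pair $(a,b)$. ∎

**Proof of Theorem 3.** Let $k$ be large, and put
$$P=\big\lceil(1+1/\log k)\sqrt k\,\big\rceil,\qquad\Delta=k^{1/\log\log k},\qquad m=\lceil N\Delta/k\rceil\le2N\Delta/k.$$
Take $\Pi$ from Lemma 6. It is $(2m,n)$-generated with $n\le\lceil k/\Delta\rceil\le k/\log k$, and the expansion for $I-\Pi$ has $L\le3k/\Delta$ terms. We build one scheme for each part.

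**The scheme for $\Pi$.** Take $\mathcal E\subseteq\mathcal I_P^2$ from Lemma 9, split into $\tau\le k^{1/2+O(1/\log\log k)}$ induced matchings. For large $k$, we have $|\mathcal E|\ge k+k/\log k\ge k+n$. With the points $z_{ab}$ of $\mathcal I_P$, Lemma 5 gives factors of inner dimension $2m$ such that
$$A^i\Pi=\sum_{(a,b)\in\mathcal E}z_{ab}^{\,i}\,U_{ab}Y_{ab}\qquad(i<k).$$

For each matching $\mathcal M$, form a block matrix whose $(a,b')$ block is $U_{ab}Y_{a'b'}$ whenever $(a,b),(a',b')\in\mathcal M$, and whose other blocks are zero. It is a block column times a block row, so its rank is at most $2m$. Because $\mathcal M$ is induced, its blocks on $\mathcal E\setminus\mathcal M$ vanish.

The sum $S$ of these matrices therefore satisfies $S_{ab}=U_{ab}Y_{ab}$ on $\mathcal E$. Replace each $S_{ab}$ by $\frac12(S_{ab}+\overline{S_{-a,-b}})$. This leaves the blocks on $\mathcal E$ unchanged and gives rank at most $4m\tau$. Lemma 8, with $\omega$ the indicator of $\mathcal E$, gives a scheme of type $(P,P,4m\tau)$ whose operators are $A^i\Pi$ for $i<k$.

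**The scheme for $I-\Pi$.** If $L=0$, omit this scheme. Otherwise take $U_\ell,Y_\ell,\xi_\ell$ from Lemma 6 and the labels from Lemma 10, numbering the values of each label from $1$ to $H'$. Here
$$H'\le\sqrt{3k/\Delta}\;e^{O(\sqrt{\log k})}=o(\sqrt k/\log k).$$
With $e_u$ the standard basis of $\mathbb R^{H'}$, define
$$Q_u=\sum_{\ell:\,a(\ell)=u}e_{t(\ell)}^\top\otimes U_\ell,\qquad K_v=\sum_{\ell:\,b(\ell)=v}e_{t(\ell)}^\top\otimes Y_\ell^\top,$$
$$G_h=\sum_\ell\xi_\ell(x^{hP})\,e_{a(\ell)}e_{g(\ell)}^\top,\qquad B_j=\sum_\ell\xi_\ell(x^j)\,e_{g(\ell)}e_{b(\ell)}^\top.$$
This is a scheme of type $(H',P,mH')$. Its operator with index $hP+j$ is the sum of $\xi_{\ell_2}(x^{hP})\,\xi_{\ell_3}(x^j)\,U_{\ell_1}Y_{\ell_4}$ over all quadruples satisfying (2). By Lemmas 10 and 6, this sum is $A^{hP+j}(I-\Pi)$.

**Combining the schemes.** Pad both to the width $r=\max\{4m\tau,mH'\}$, join their lists of queries and keys, and take direct sums of the $G_h$ and of the $B_j$. The operators add, so they equal $A^i$ for $i<k$. The combined scheme has
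$$H=P+H'\le(1+2/\log k)\sqrt k,\qquad Hr\le k^{O(1/\log\log k)}N.$$
By Lemma 7, the shape $(H,P,r,Pd)$ represents $F_A$. Since $k,d\le N$, its size is
$$2(N+d)Hr+(N+d)HPd+4H^2P\le k^{O(1/\log\log k)}N^2+O(Nkd).\qquad∎$$
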